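# Which Symmetric Objective Functions Admit Efficient Stochastic Planning? A Dichotomy for Hölder Statistics under Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that maximizes $\mathbb E f(r_1,\ldots,r_H)$ can plan by adding a streaming sketch of its past rewards to the state. We prove a converse that applies to individual objective functions and to all planning algorithms. Let $f$ be any symmetric $[0,1]$-valued function of $H$ rewards taking at most $H^{1/40}$ values. Suppose deterministic sketches of $f$ need $b$ bits, even when they may err by about $H^{-1/40}$ and alter that fraction of the rewards. Then planning to accuracy $1/H$ in stochastic systems takes time $2^{\Omega(b)}/\mathrm{poly}(H)$ under the non-uniform Exponential Time Hypothesis (ETH). Unconditionally, policies of this accuracy need $\Omega(b)-O(\log H)$ bits of memory.

Under the same hypothesis we obtain a dichotomy for efficiently computable functions of the empirical reward distribution that are Hölder continuous once the smallest and largest rewards are fixed. Such an objective has a fully polynomial additive approximation scheme if and only if it has a logarithmic-space sketch, and if and only if a certain linear dimension is finite. Among rank-weighted objectives, only combinations of the minimum, the mean and the maximum have such a scheme, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.

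## 1 Introduction

Dynamic programming handles the total reward because past rewards have no bearing on the best next action. This fails for most other objective functions $f(r_1,\ldots,r_H)$. An agent that cares about its worst reward, or its median reward, has to take its history into account.

Wang, Zhong, Du, Salakhutdinov and Yang [1] set out to characterize the objectives for which planning is efficient. Their algorithm compresses the history with a sketch from the streaming literature. For symmetric Lipschitz objectives in deterministic systems, its running time grows as $H^{O(\log(1/\varepsilon)/\varepsilon)}$. They also show that dropping any of their conditions admits a family of objectives that is hard in the black-box model. They leave stochastic systems open.

These results concern the worst member of a class. An agent has one known objective, and its planner may exploit everything about that objective. Consider the examples that motivate [1].

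1. For the minimum and the maximum, remembering one reward is enough.
2. The median has no small sketch at high accuracy. Nevertheless, [1] optimizes it in deterministic systems in time polynomial in $H$ and $1/\varepsilon$.
3. For the sum of the largest $H/2$ rewards, the general algorithm is exponential in $1/\varepsilon$. The black-box bounds do not say whether this is necessary.

The second example shows that a planner can beat every sketch. We therefore ask:

> *Given one objective function, what determines the cost of planning for it in **stochastic** systems?*

For a broad class of symmetric objectives, and under non-uniform ETH, we show that the answer is the size of the best sketch. Throughout, efficient means polynomial in the size of the system, in $H$ and in $1/\varepsilon$.

### 1.1 Our Contributions

Let $R\subseteq[0,1]$ be a finite set of reward values. A function $f:R^H\to[0,1]$ is *symmetric* if reordering its arguments does not change it. For $x\in R^H$, let $\mathcal N_\delta(x)$ consist of the sequences in $R^H$ that differ from $x$ in at most $\delta H$ positions and have the same minimum and maximum as $x$.

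**Definition 1.1** (Sketch). *An $(\varepsilon,\delta)$-sketch of $f$ is a deterministic automaton, with transitions that may depend on the time step, that reads $x$ once and outputs a number in*
$$\Big[\min_{\mathcal N_\delta(x)}f-\varepsilon,\ \max_{\mathcal N_\delta(x)}f+\varepsilon\Big].$$
*We write $\mathrm{sk}_{\varepsilon,\delta}(f)$ for the logarithm of the least number of states per step of such an automaton.*

The slack $\delta$ plays the role of the rank error in quantile sketches. Call a Markov decision process (MDP) *small* if it has at most $H^2$ states, at most $H$ actions, and transition probabilities that are multiples of $H^{-5}$. Our main theorem assumes no continuity, monotonicity or convexity.

**Theorem 1.2.** *Let $H$ exceed an absolute constant, let $n=\lfloor H^{1/40}\rfloor$, and let $|R|\le n$. For a symmetric $f:R^H\to[0,1]$, put $b=\mathrm{sk}_{1/n,1/n}(f)$ and $p=\lfloor b/200-\log H\rfloor$. If $p\ge1$, then:*

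1. *3-SAT on $p$ variables reduces, by circuits of size $H^{O(1)}$, to approximating the optimal value of $f$ within $1/H$ in small MDPs.*
2. *In some small MDP, every $1/H$-optimal policy uses at least $p/2$ bits of memory.*

*In particular, under non-uniform ETH, planning for $f$ to accuracy $1/H$ in small MDPs requires circuits of size $2^{\Omega(b)}/H^{O(1)}$.*

To obtain a dichotomy we consider objectives given by one rule for all horizons. A *statistic* is a map $\Phi$ from finitely supported distributions on $\mathbb Q\cap[0,1]$, with real weights, to $[0,1]$. It defines $f$ by evaluation at the empirical distribution of the rewards.

**Definition 1.3** (Hölder Statistic). *For $\alpha\in(0,1]$, a statistic is $\alpha$-Hölder if there is a constant $C_\Phi$ such that $|\Phi(\mu)-\Phi(\nu)|\le C_\Phi\,\mathrm{TV}(\mu,\nu)^\alpha$ whenever $\mu$ and $\nu$ have the same smallest atom and the same largest atom.*

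**Definition 1.4** (Dimension). *The dimension of $\Phi$ is the least $d$ with the following property, and is infinite if there is none. For every finite set $T$ of rewards there is a linear map $L:\mathbb R^T\to\mathbb R^d$ such that any two distributions $\mu,\nu$ with support exactly $T$ and $L\mu=L\nu$ satisfy*
$$\Phi(\lambda\mu+(1-\lambda)\rho)=\Phi(\lambda\nu+(1-\lambda)\rho)\quad\text{for all }\lambda\in(0,1]\text{ and all }\rho.$$

Informally, once we know which values have appeared, $d$ running sums contain everything about the past that matters.

**Theorem 1.5** (Dichotomy). *Let $\Phi$ be an $\alpha$-Hölder statistic that can be evaluated in polynomial time. Let $N$ bound the description length of the MDP, $|R|$, $H$ and $1/\varepsilon$. Under non-uniform ETH the following are equivalent.*

1. *The optimal value in stochastic MDPs can be approximated within $\varepsilon$ in time $\mathrm{poly}(N)$.*
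2. *Every MDP has an $\varepsilon$-optimal policy with $O(\log N)$ bits of memory.*
3. *The objective has $(\varepsilon,0)$-sketches with $O(\log N)$ bits.*
4. *The dimension $d$ of $\Phi$ is finite.*

*Items 2–4 are equivalent unconditionally. For finite $d$, the best exponent of $N$ in item 1 lies between $\Omega(\alpha d)-O(1)$ and $O((d+1)/\alpha)$, apart from the cost of evaluating $\Phi$.*

Theorem B.3 extends the correspondence between planning time and sketch size to superpolynomial growth rates. We now describe two families of examples.

**Moments and Extremes.** The minimum and the maximum have dimension zero. The mean and the normalized $\ell_q$ norms with $q<\infty$ have dimension one. Any Hölder function of the two extremes and of finitely many moments, such as the variance, has finite dimension.

**Rank-Weighted Objectives.** Fix a nondecreasing $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(1)=1$. Writing $r_{(h)}$ for the $h$-th largest reward, let
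$$f_\gamma(r_1,\ldots,r_H)=\sum_{h=1}^H\Big(\gamma\big(\tfrac hH\big)-\gamma\big(\tfrac{h-1}H\big)\Big)r_{(h)}.$$
This family contains the extremes, all quantiles, trimmed means, and the average of any fixed top fraction of the rewards. We do not assume that $\gamma$ is continuous.

**Theorem 1.6.** *Suppose $f_\gamma$ can be evaluated in polynomial time. If $\gamma$ is affine on $(0,1)$, then $f_\gamma$ is a convex combination of the minimum, the mean and the maximum, and stochastic planning takes time $\mathrm{poly}(N)$. For every other $\gamma$, such an algorithm would imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

Thus the median algorithm of [1] has no equally efficient extension to stochastic systems, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The same example shows that our lower bounds on running time need random transitions.

## 2 Related Work

Adding an automaton to the state is the standard treatment of history-dependent rewards [2, 3], and [1] obtains the summary from a sketch. Peng, Tian and Fain [4] approximately maximize smooth functions of a constant number of accumulated rewards. The algorithmic half of Theorem 1.5 is close to their result, except that our algorithm is not told which sums to accumulate. For arbitrary monotone symmetric norms, Chen, Li, Rabani and Zhang [5] study multiplicative approximation of deterministic shortest paths.

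Hardness is known for particular criteria, including mean–variance constraints [6] and the entropy of a single trajectory [7]. Another line of work characterizes the functionals of the return distribution that Bellman-type recursions can evaluate or optimize exactly [8, 9]. Those characterizations concern a restricted kind of algorithm. We are not aware of an earlier lower bound that applies to every symmetric objective and every planner.

Classifications of individual problems have precedents in streaming [10] and constraint satisfaction [11]. Li, Nguyen and Woodruff [12] show that linear sketches are essentially optimal among turnstile streaming algorithms. Our result is similar in spirit, but its proof is different.

Several of our tools come from elsewhere. Spans of gradients are used for dimension reduction under the name of active subspaces [13]. Choosing a basis by volume underlies barycentric spanners [14]. Encoding choices by points on circles in orthogonal planes is standard in parameterized geometry [15]. Comparing prefixes on test suffixes goes back to automata learning [16].

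## 3 Preliminaries

**Notations.** Logarithms are to base two, $[H]=\{1,\ldots,H\}$, and $\mathrm{TV}$ is total variation distance. We view a symmetric $f$ as a function of the histogram of its input. An *interval* is a set of consecutive elements of $R$. We write $\mathbb R^I_0$ for the vectors supported on $I$ whose entries sum to zero, $\mathbf 1_I$ for the indicator vector of $I$, and $e_r$ for a unit mass at $r$. Fix a random variable $\zeta\in[0,1]$ whose density is infinitely differentiable on $\mathbb R$.

**Stochastic Systems.** An MDP has states $\mathcal S$, actions $\mathcal A$, an initial state, transition probabilities $P(s'\mid s,a)$ and rewards $r(s,a)\in R$. Policies may be randomized and history-dependent. The value of a policy is $\mathbb Ef(r_1,\ldots,r_H)$, and all errors are additive. A policy *uses $b$ bits* if it has at most $2^b$ memory states and draws its action and next memory state given only the time, the current state and its current memory state.

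**Computational Model.** Non-uniform ETH is the circuit version of the hypothesis of [17]: for some $c>0$ and all large $p$, 3-SAT on $p$ variables has no circuits of size $2^{cp}$. In Theorem 1.2 the circuits may depend on $f$, and rewards are named by their index in $R$. The lower bound therefore allows arbitrary preprocessing of $f$.

A statistic can be *evaluated in polynomial time* if, for rational weights, $\Phi(\mu)$ can be approximated within $\eta$ in time polynomial in $1/\eta$, the common denominator of the weights and the description length of the atoms.

**Lemma 3.1.** *Given an $(\varepsilon,0)$-sketch with $b$ bits, we can find the optimal value within $\varepsilon$, and a $2\varepsilon$-optimal policy using $b$ bits, with $O(|\mathcal S|^2|\mathcal A|H2^b)$ arithmetic operations.*

*Proof.* Run backward induction on the product of the MDP and the sketch, with the output of the sketch as terminal payoff. Replacing $f$ by this payoff changes the value of each policy by at most $\varepsilon$. ∎

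## 4 Sketches for Rank-Weighted Objectives

We begin by deriving Theorem 1.6 from the general results. The argument introduces the idea behind all our lower bounds.

**High-level Ideas.** A discontinuous objective becomes smooth when we average over a random suffix. Different suffixes then measure different features of the prefix. A sketch has to retain all these measurements.

**The Affine Case.** If $\gamma(z)=a_0+a_1z$ on $(0,1)$, then $f_\gamma=a_0\max+a_1\,\mathrm{mean}+(1-a_0-a_1)\min$. This is a $1$-Hölder statistic of dimension at most one, so the algorithm of Section 5 applies.

**The Remaining Case.** Suppose $\gamma$ is not affine on $(0,1)$. Constants in this section may depend on $\gamma$. For some $\omega>0$, the smooth function $\bar\gamma(z)=\mathbb E\gamma(z+\omega\zeta)$ is not affine on $(0,1-\omega)$. Otherwise, letting $\omega\to0$ would show that the right limits of $\gamma$ form an affine function, and monotonicity would make $\gamma$ affine.

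Fix $z_0<z_1$ in $(0,1-\omega)$ with $\bar\gamma'(z_0)\ne\bar\gamma'(z_1)$, and put $\chi(s)=\bar\gamma(z_1+s)-\bar\gamma(z_0+s)$. Choose $\lambda>0$ so that $z_1+\omega+\lambda<1$ and $|\chi'|$ is bounded away from zero on $[0,\lambda]$.

Let $n=\lfloor H^{1/40}\rfloor$, $\ell=\lfloor n^{1/3}\rfloor$ and $R=\{0,1/\ell,\ldots,1\}$. If $t_i$ is the fraction of rewards that are at least $i/\ell$, then $f_\gamma=\frac1\ell\sum_{i=1}^\ell\gamma(t_i)$.

For $\beta\in\{0,1\}^\ell$, put $s_i=\lambda(2(\ell-i)+\beta_i)/(2\ell)$. These numbers decrease with $i$. Take a prefix of length $\lfloor\lambda H\rfloor$ in which $\lfloor s_iH\rfloor$ rewards are at least $i/\ell$. For $0\le j\le\ell$, complete it with a random suffix in which the number of rewards at least $i/\ell$ is $\lfloor(z_1+\omega\zeta)H\rfloor$ for $i\le j$, and $\lfloor(z_0+\omega\zeta)H\rfloor$ for $i>j$.

Rounding and altering $H/n$ entries together move each $t_i$ by at most $2/n$. Since $\gamma$ is monotone and $\bar\gamma$ is smooth, the expected output of any $(1/n,1/n)$-sketch is within $O(1/n)$ of
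$$A_j=\frac1\ell\Big(\sum_{i\le j}\bar\gamma(z_1+s_i)+\sum_{i>j}\bar\gamma(z_0+s_i)\Big).$$
Now $A_j-A_{j-1}=\chi(s_j)/\ell$. Changing $\beta_j$ changes this by $\Omega(\ell^{-2})$, which is much larger than $1/n$. The $2^\ell$ prefixes must therefore lead to distinct states of the sketch. Theorem 1.2 now gives a reduction from 3-SAT on $\Omega(H^{1/120})$ variables, which proves Theorem 1.6. ∎

## 5 Algorithm for Statistics of Finite Dimension

**High-level Ideas.** If $\Phi$ has dimension $d$, Carathéodory's theorem lets us replace any reward distribution by one with $d+1$ atoms, together with the two extremes. This applies to future rewards as well as past ones. We can therefore find a sparse replacement for a prefix by testing it against all sparse suffixes. The algorithm needs $d$, $\alpha$, $C_\Phi$ and evaluations of $\Phi$. It never computes the linear maps of Definition 1.4.

**Discretization.** Let $R$ be the set of rewards in the MDP. Put $\eta=\varepsilon/(16H)$, and let $q\ge2$ be the least integer with $C_\Phi((d+3)/q)^\alpha\le\eta$. Let $\mathcal K$ be the set of distributions on $R$ with at most $d+3$ atoms and weights that are multiples of $1/q$. Define
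$$\Phi_h(\mu,\rho)=\Phi\big(\tfrac hH\mu+\tfrac{H-h}H\rho\big),$$
and let $\tilde\Phi_h$ denote its evaluation within $\eta$.

**Algorithm 1** (Stochastic Systems with a Statistic of Finite Dimension)

1. For each $h\in[H]$, $\nu\in\mathcal K$ and $r\in R$, set $\mu=((h-1)\nu+e_r)/h$ and choose
$$U_h(\nu,r)\in\operatorname*{argmin}_{\nu'\in\mathcal K}\ \max_{\rho\in\mathcal K}\big|\tilde\Phi_h(\mu,\rho)-\tilde\Phi_h(\nu',\rho)\big|.$$
2. Form the sketch with an arbitrary initial state $\nu_0$, updates $\nu_h=U_h(\nu_{h-1},r_h)$, and output $\Phi(\nu_H)$ evaluated within $\eta$.
3. Return the value and policy given by Lemma 3.1.

**Running Time.** We have $|\mathcal K|\le(|R|(q+1))^{d+3}$. The algorithm uses $O(H|R||\mathcal K|^3)$ evaluations and $N^{O((d+1)/\alpha)}$ further operations, up to a constant factor depending on $\Phi$.

**Approximation Guarantee.** Claim B.1 shows that step 2 produces an $(\varepsilon/2,0)$-sketch. The policy is therefore $\varepsilon$-optimal.

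## 6 Sketches for General Symmetric Objective Functions

We now take $f$, $H$ and $n$ as in Theorem 1.2 and attach an integer $k$ to $f$. This section constructs a sketch with $O((k+1)\log H)$ bits. Section 7 uses the same $k$ to encode formulas with $\Omega((k-3)\log H)$ variables. The formal analysis is in Appendix A.

**High-level Ideas.** We smooth $f$ by adding noise to the histogram. If the gradients of the smoothed function lie near a subspace of small dimension, it suffices to track the projection of the histogram onto that subspace. Otherwise there are many independent gradients. They may occur at unrelated histograms, but a stochastic system can bring them together in a lottery.

**Smoothing.** Set $f=0$ on integer vectors with a negative entry, and put $\tau=1/(8n^3)$. Let $J$ be an interval with least element $a$, and let $\mu\in\mathbb R^J$ have sum one. Using independent copies $\zeta_r$ of $\zeta$, define a random vector $Z=Z_J(\mu)$, supported on $J$, by
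$$Z_r=\lfloor H(\mu_r+\tau\zeta_r)\rfloor\quad(r\in J\setminus\{a\}),\qquad Z_a=H-\sum_{r\ne a}Z_r.$$
Let $F_J(\mu)=\mathbb Ef(Z_J(\mu))$. We take $\nabla F_J$ with respect to the coordinates $r\neq a$ and set its entry at $a$ to zero.

Let $X_J$ be the set of distributions on $J$ with all weights at least $1/(4n^2)$. For a histogram $x$ of length $H$ supported in $J$, put
$$\bar x=\Big(1-\frac1{4n}\Big)\frac xH+\frac{\mathbf 1_J}{4n|J|}\in X_J.$$

**Choosing Gradients.** For an interval $I$, take all vectors $\nabla F_J(\mu)$ with $J\supseteq I$ and $\mu\in X_J$, and project them orthogonally onto $\mathbb R_0^I$. Call the resulting compact set $G_I$.

Put $\sigma=1/(4n^2)$. Among all lists $g_1,\ldots,g_j\in G_I$ of any length, choose one that maximizes $\mathrm{vol}_j(g_1,\ldots,g_j)/\sigma^j$. Here $\mathrm{vol}_j$ is the volume of the parallelepiped they span, and the empty list has value one. Let $k_I$ be the length of the chosen list, and let $k=\max_Ik_I$.

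Form a matrix whose rows are an orthonormal basis for the span of this list. Round its entries to the nearest multiples of $n^{-7}$, and call the result $L_I$.

**The Sketch.** The state is a pair $(I,z)$, where $I$ is the smallest interval containing the rewards read so far. After $h$ steps, $z=L_Ix'$ for some histogram $x'$ of length $h$ supported in $I$. To *decode* the state means to take the lexicographically first such $x'$.

1. On the first reward $r$, store $(\{r\},L_{\{r\}}e_r)$.
2. On a reward $r\in I$, add $L_Ie_r$ to $z$.
3. On a reward $r\notin I$, decode $x'$, enlarge $I$ to the new interval $I'$, and store $(I',L_{I'}(x'+e_r))$.
4. At the end, with final interval $J$, decode $x'$ and output $F_J(\overline{x'})$.

This construction need not be efficiently computable. We use it only to bound $\mathrm{sk}_{1/n,1/n}(f)$.

## 7 Hardness Results

Suppose $k\ge4$, and fix $I$ with $k_I=k$. Each chosen gradient $g_i$ comes from an interval $J_i\supseteq I$ and a point $\mu_i\in X_{J_i}$. Put $c_i=F_{J_i}(\mu_i)$. Claim A.2 provides vectors $u_i\in\mathbb R^I_0$ with $\langle g_i,u_j\rangle=\mathbb 1[i=j]$ and $\|u_i\|_2\le4n^2$.

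Let $t=\lfloor(k-2)/2\rfloor$ and $M=2^{\lfloor\log n\rfloor}$. Choose $t$ mutually orthogonal planes in $\mathbb R^k$, each orthogonal to the all-ones vector and to $(c_1,\ldots,c_k)$. In plane $j$, take $M$ equally spaced unit vectors $w_{j,\theta}$, indexed by $\theta\in[M]$.

Put $D=n^{13}$ and $B=5n^{16}$. Round $D\sum_iw_{j,\theta}(i)u_i$ to an integer vector $y_{j,\theta}\in\mathbb R_0^I$, moving each entry by less than one. Then $\|y_{j,\theta}\|_1\le4n^3D+n\le B$.

**Hard Instance.** The MDP has $m\le n^4$ stages, followed by a query and an ending.

* *Stages.* Each stage starts at a single state that pays $\min I$. There a pair $(j,\theta)$ is selected. The system then follows a path whose reward histogram is $B\mathbf 1_I+y_{j,\theta}$. All such paths have length $B|I|$.
* *Query.* After the last stage the system visits a single hub state. It then moves to a uniformly random query state $j\in[t]$, where the agent answers with some $\theta\in[M]$. Both steps pay $\min I$. Ending $i\in[k]$ is selected with probability $(1+w_{j,\theta}(i))/k$.
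* *Endings.* Put $x^0=mB\mathbf 1_I+(m+2)e_{\min I}$. Ending $i$ pays the random histogram $Z_{J_i}(\mu_i)-x^0$.

Let $W$ be the sum of the vectors $w$ selected in the stages. Claim A.4 shows that answering $\theta$ to query $j$ has expected value
$$\frac1k\sum_ic_i+\frac D{kH}\langle w_{j,\theta},W\rangle\pm O(n^8/H).\tag{1}$$
So, whatever $f$ is, the agent is paid for answers that agree with the earlier selections. Letting the agent make the selections encodes satisfiability. Making them at random forces the agent to remember them.

We next show that three of our conditions cannot be removed. We use a standard fact about monotone dynamic programs [18]. Suppose $f=\mathbb 1[\sum_h\psi_h\ge0]$, where $\psi_h$ is an integer with polynomially many bits, efficiently computed from $h$, $r_h$ and a counter with polynomially many values. Then planning takes time $\mathrm{poly}(N)$. Indeed, for each state and counter value, the value function is monotone in the running sum. Rounding it to multiples of $\varepsilon/H$ at each step leaves $O(H/\varepsilon)$ breakpoints.

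**Necessity of Symmetry.** Let $R=\{0,1\}$ and $q=\lfloor n/5\rfloor$. Split the horizon into $2q$ blocks of nearly equal length, and read their majority values as two $q$-bit numbers. Let $f$ indicate that the first number is at least the second. Planning is efficient by the fact above. If each block is constant, altering $H/n$ entries changes no majority. A sketch must therefore distinguish all $2^q$ first halves, and $\mathrm{sk}_{1/n,1/n}(f)\ge q$.

**Necessity of the Slack.** Let $q=\lfloor(n-1)/2\rfloor$. Give $2q+1$ reward values the weights $0,\pm1,\pm2,\ldots,\pm2^{q-1}$, and let $f$ indicate that the total weight is nonnegative. This objective is symmetric, and planning is efficient. However, prefixes of total weights $0,\ldots,2^q-1$ are pairwise distinguishable, so $\mathrm{sk}_{1/n,0}(f)\ge q$. Thus the running time bound in Theorem 1.2 fails with $\delta=0$.

**Necessity of Continuity.** The indicator that the mean equals $1/2$ has dimension one. Offering rewards $1/2\pm a_h$ at step $h$ encodes the NP-hard Partition problem. Finite dimension alone therefore does not suffice in Theorem 1.5.

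## 8 Conclusion

For Hölder statistics in stochastic systems, and under non-uniform ETH, dynamic programming over the best sketch is optimal up to a polynomial change in the parameters and in the running time. The underlying lower bound holds for every symmetric objective with at most $H^{1/40}$ reward values. We have not optimized this exponent.

A classification for deterministic systems remains open. The median suggests that it should involve sketches that may guess part of the answer in advance. It would also be interesting to determine the exact planning exponent of a statistic of dimension $d$.

## A Proof of Theorem 1.2

All implicit constants in this appendix are absolute. We use $H\ge n^{40}$ and take $n$ sufficiently large.

**Claim A.1.** *For every interval $J$:*

1. *$F_J$ is smooth, $\|\nabla F_J\|_2=O(n^{3.5})$, and for $v\in\mathbb R^J_0$,*
$$|F_J(\mu+v)-F_J(\mu)-\langle\nabla F_J(\mu),v\rangle|\le O(n^6)\|v\|_1^2.$$
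2. *For an integer vector $y\in\mathbb R_0^J$, we have $Z_J(\mu+y/H)=Z_J(\mu)+y$.*
3. *If $\mu\in X_J$, every entry of $Z_J(\mu)$ on $J$ is at least $H/(8n^2)$.*
4. *If $J$ is the smallest interval containing a sequence with histogram $x$, then $F_J(\bar x)$ is an average of values of $f$ on the set $\mathcal N_{1/n}$ of that sequence.*

*Proof.* In the coordinates $r\ne a$, the function $F_J$ is the convolution of a $[0,1]$-valued function with a product of smooth densities of width $\tau$. Differentiating the densities bounds the first partial derivatives by $O(1/\tau)$ and the second by $O(1/\tau^2)$. This gives item 1. Item 2 follows from the definition.

For item 3, we have $Z_r\ge H/(4n^2)-1$ when $r\ne a$, and $Z_a\ge H/(4n^2)-n\tau H=H/(8n^2)$.

For item 4, the histogram $Z_J(\bar x)$ has support $J$ by item 3, so it has the same extremes as $x$. Moreover,
$$\tfrac12\|Z_J(\bar x)-x\|_1\le n(\tau H+1)+H/(4n)\le H/n.$$
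It can therefore be obtained by altering at most $H/n$ entries of the sequence. ∎

**Claim A.2.** *For every interval $I$, the chosen list has dual vectors $u_i\in\mathbb R_0^I$ with $\langle g_i,u_j\rangle=\mathbb 1[i=j]$ and $\|u_i\|_2\le4n^2$. Moreover, if $v\in\mathbb R_0^I$ and $L_Iv=0$, then $|\langle g,v\rangle|\le\|v\|_1/(2n^2)$ for all $g\in G_I$.*

*Proof.* Let $g_i^\perp$ be the component of $g_i$ orthogonal to the other chosen vectors. Deleting $g_i$ cannot increase the normalized volume, so $\|g_i^\perp\|_2\ge\sigma$. Take $u_i=g_i^\perp/\|g_i^\perp\|_2^2$.

Appending a vector cannot increase the normalized volume either. Hence each $g\in G_I$ lies within distance $\sigma$ of the span of the list. If $L_Iv=0$, the projection of $v$ onto this span has norm at most $\sqrt n\,n^{-7}\|v\|_1$. Therefore
$$|\langle g,v\rangle|\le O(n^{3.5})\,n^{-6.5}\|v\|_1+\sigma\|v\|_2\le\|v\|_1/(2n^2).\qquad∎$$

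**Claim A.3.** *We have $b\le2(k+1)\log H$.*

*Proof.* The automaton of Section 6 has at most $n^2(2Hn^7+1)^k\le H^{2(k+1)}$ states per step. It remains to bound its error.

Follow a surrogate histogram that receives each new reward and is replaced by $x'$ at each decoding. The stored vector $z$ is always its image under the current $L_I$. There are at most $n$ decodings, since the interval grows after each one except the last. A decoding at interval $I$ changes the surrogate by a vector $v\in\mathbb R_0^I$ with $L_Iv=0$ and $\|v\|_1\le2H$.

Thus the true final histogram $x$ and the final decoded histogram $x'$ differ by a sum of at most $n$ such vectors, each with $I\subseteq J$. The segment from $\bar x$ to $\overline{x'}$ lies in $X_J$. The mean value theorem and Claim A.2 give
$$|F_J(\bar x)-F_J(\overline{x'})|\le\frac1H\cdot n\cdot\frac{2H}{2n^2}=\frac1n.$$
By Claim A.1(4), the automaton is a $(1/n,1/n)$-sketch. ∎

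**Claim A.4.** *The instance of Section 7 can be realized with at most $H^2$ states and $H$ actions, and it satisfies (1).*

*Proof.* Each $w_{j,\theta}$ is a unit vector with sum zero, so the probabilities of the endings form a distribution. The stages use $O(mtMBn)=O(n^{23})$ states, and at most $tM\le n^2$ actions are needed.

The entries of $x^0$ are at most $6n^{20}<H/(8n^2)$. By Claim A.1(3), $Z_{J_i}(\mu_i)-x^0$ is positive on $J_i$. To realize ending $i$, use one path of $H$ states paying $r$ for each $r\in J_i\setminus\{\min J_i\}$. Visit these paths in turn, entering each at a random position so that it pays exactly $Z_r-x^0_r$ times. This needs no extra memory, because these coordinates of $Z$ are independent. An absorbing state paying $\min J_i$ fills the remaining steps. All endings together use $O(n^2H)$ states.

Let $y$ be the sum of the vectors $y_{j,\theta}$ selected in the stages. Then $\|y\|_1\le5n^{20}$. Rounding one vector changes its inner product with $g_i$ by $O(n^4)$, so
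$$\langle g_i,y\rangle=DW_i\pm O(n^8).$$
Under ending $i$, the histogram of the whole trajectory is $Z_{J_i}(\mu_i)+y$. By Claim A.1(1) and (2), its expected objective value is
$$F_{J_i}(\mu_i+y/H)=c_i+\frac{\langle g_i,y\rangle}H\pm O\Big(\frac{n^{46}}{H^2}\Big)=c_i+\frac{DW_i}H\pm O\Big(\frac{n^8}H\Big).$$
Average this with weights $(1+w_{j,\theta}(i))/k$. Since $w_{j,\theta}$ is orthogonal to $(c_i)_i$ and $W$ has sum zero, we obtain (1). ∎

To make the MDP small, round its transition probabilities to multiples of $H^{-5}$. Each row moves by at most $H^{-3}$ in total variation, so the value of each policy moves by at most $H^{-2}$.

*Proof of Theorem 1.2.* Since $p\ge1$, Claim A.3 gives $k\ge4$. For large $H$ we have $\log M\ge(\log H)/41$, and hence
$$t\log M\ge\frac{k-3}{82}\log H\ge\frac b{164}-\frac{4\log H}{82}\ge p.$$
Distinct unit vectors in one plane have inner product at most $\cos(2\pi/M)\le1-8/n^2$.

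*Running time.* Take a 3-CNF formula on $p$ variables. Add unused variables and divide them into $t$ blocks of $\log M$ variables each. Identify assignments to a block with $[M]$. The formula has $O(p^3)=O(n^3\log^3n)$ distinct clauses, so by repeating clauses we may assume it has exactly $m=n^4$.

Use one stage per clause. In that stage, the agent may select $(j,\theta)$ exactly when assigning $\theta$ to block $j$ makes some literal of the clause true. Redirect every other action to an allowed one. All other parts of the MDP are independent of the formula and can be built into the reducing circuit, which has size $H^{O(1)}$.

A deterministic policy consists of a selection $(j_s,\theta_s)$ for each stage $s$ and an answer $\theta^*_j$ for each query $j$. By (1) and the orthogonality of the planes, its value is
$$\frac1k\sum_ic_i+\frac D{ktH}\sum_{s=1}^m\big\langle w_{j_s,\theta^*_{j_s}},w_{j_s,\theta_s}\big\rangle\pm O(n^8/H).$$
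If the formula is satisfiable, choosing all selections and answers from one satisfying assignment makes the sum over $s$ equal to $m$.

If it is unsatisfiable, the assignment $(\theta_j^*)_j$ violates some clause. The selection in that clause's stage must differ from the corresponding answer, so the sum is at most $m-8/n^2$.

The two cases are separated by
$$\frac{8D}{ktn^2H}-O(n^8/H)\ge\frac{8n^9-O(n^8)}H.$$
An estimate within $1/H$ therefore decides satisfiability, by comparison with a threshold built into the circuit.

*Memory.* Use $m=t$ stages. In stage $j$, let the environment select $(j,\theta_j)$, with the $\theta_j$ independent and uniform. By (1), a wrong answer loses at least $8D/(kn^2H)\ge8n^{10}/H$ in the main term. A $1/H$-optimal policy in the rounded MDP is $2/H$-optimal before rounding. Its probability of a wrong answer in the unrounded MDP is therefore $O(n^{-2})\le1/4$.

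Let $Y$ be its memory at the hub, which is visited at a fixed time. Its answer depends only on $Y$, the query and fresh randomness. Independence of the $\theta_j$ and Fano's inequality give the mutual information bound
$$\mathrm I(Y;\theta_1,\ldots,\theta_t)\ge\sum_j\mathrm I(Y;\theta_j)\ge t\big(\tfrac34\log M-1\big)\ge p/2.$$
So the policy uses at least $p/2$ bits.

The last assertion of the theorem follows from item 1 and non-uniform ETH. It is trivial when $p$ is bounded above by a constant, since then $b=O(\log H)$. ∎

## B Proof of Theorem 1.5

**Claim B.1.** *If $\Phi$ is $\alpha$-Hölder and has dimension $d<\infty$, then Algorithm 1 constructs an $(\varepsilon/2,0)$-sketch.*

*Proof.* We first show that every distribution $\mu$ on $R$ has a replacement $\nu\in\mathcal K$ with
$$|\Phi(\lambda\mu+(1-\lambda)\rho)-\Phi(\lambda\nu+(1-\lambda)\rho)|\le\eta\quad\text{for all }\lambda\in[0,1]\text{ and all }\rho.\tag{2}$$
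Let $T$ be the support of $\mu$, and let $L$ be as in Definition 1.4. The polytope of distributions on $T$ with image $L\mu$ has a vertex $\mu'$ with at most $d+1$ atoms.

Start with the weights $\lfloor(q-2)\mu'_r\rfloor/q$. Add $1/q$ at $\max T$, and put the remaining mass, which is at least $1/q$, at $\min T$. This gives $\nu\in\mathcal K$ with the same extremes as $\mu$ and with $\mathrm{TV}(\mu',\nu)\le(d+3)/q$.

For $s\in(0,1]$, the distribution $(1-s)\mu'+s\mu$ has support $T$ and image $L\mu$. It can therefore replace $\mu$ on the left of (2). Applying the Hölder condition and letting $s\to0$ proves (2).

Define the pseudometric $\Delta_h(\mu,\nu)=\sup_\rho|\Phi_h(\mu,\rho)-\Phi_h(\nu,\rho)|$, where $\rho$ ranges over all distributions on $R$. By (2), the minimum in step 1 of the algorithm is at most $3\eta$. The chosen $\nu'$ thus has true discrepancy at most $5\eta$ on each $\rho\in\mathcal K$. Applying (2) to an arbitrary suffix $\rho$ gives $\Delta_h(\mu,\nu')\le7\eta$.

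Appending the same reward to two prefixes cannot increase their distance, because that reward can be counted as part of the suffix. By induction, $\nu_h$ is within $7h\eta$ in $\Delta_h$ of the empirical distribution of the first $h$ rewards. The output error is at most $7H\eta+\eta\le\varepsilon/2$. ∎

**Claim B.2.** *If $\Phi$ is $\alpha$-Hölder and has dimension at least $d\geq1$, then there is a fixed finite set $R$ on which, for all large $H$ and $n=\lfloor H^{1/40}\rfloor$,*
$$\mathrm{sk}_{1/n,1/n}(f)\ge\frac{\alpha d}{40}\log H-O(1).$$
*The implicit constants here and in the proof may depend on $\Phi$ and $d$.*

*Proof.* Fix $T$ for which no linear map into $\mathbb R^{d-1}$ satisfies Definition 1.4. Each function $\mu\mapsto\Phi(\lambda\mu+(1-\lambda)\rho)$ is continuous on the open simplex of distributions with support $T$. Smooth these functions by adding noise with a smooth density on a small ball in $\mathbb R^T_0$. Let $\Gamma\subseteq\mathbb R_0^T$ be the span of all the resulting gradients, taken at points where the closed ball fits inside the open simplex.

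Suppose $\mu$ and $\nu$ lie in the open simplex and $\mu-\nu\perp\Gamma$. Every sufficiently narrow smoothing is then constant on the segment between them. By continuity, each original function agrees at $\mu$ and $\nu$. So projection onto $\Gamma$ satisfies Definition 1.4, and $\dim\Gamma\ge d$.

Choose $d$ independent gradients. Their base points, with the noise included, are random distributions $\nu_i=\lambda_i(\mu_i+\xi_i)+(1-\lambda_i)\rho_i$. Each has a fixed support containing $T$, on which all weights are at least some constant $2\beta>0$. The map
$$\psi(v)=\big(\mathbb E\Phi(\nu_i+v)\big)_{i\in[d]},\qquad v\in\mathbb R_0^T,$$
is smooth near zero, and its derivative at zero has rank $d$. It is therefore bi-Lipschitz on a small ball in some $d$-dimensional subspace. For small $\eta$, this gives $\Omega(\eta^{-d})$ vectors $v$ with $\|v\|_\infty\le\beta/2$ whose images are pairwise at least $\eta$ apart in the maximum norm.

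Let $R$ be the union of the supports of the $\nu_i$. For each of these vectors $v$, take a prefix of length $\lfloor H\beta|T|\rfloor$ whose histogram rounds $H(\beta\mathbf 1_T+v)$.

For distinct $v,v'$, some realization $\nu$ of some $\nu_i$ has $|\Phi(\nu+v)-\Phi(\nu+v')|\ge\eta$. Complete both prefixes with one suffix whose histogram rounds $H(\nu-\beta\mathbf 1_T)$. For large $H$, rounding preserves the supports, so the two objective values differ by at least $\eta-O(H^{-\alpha})$.

By the Hölder condition, a $(1/n,1/n)$-sketch is always within $O(n^{-\alpha})$ of $f$. Take $\eta$ to be a sufficiently large multiple of $n^{-\alpha}$. The prefixes then reach $\Omega(n^{\alpha d})$ distinct states. ∎

*Proof of Theorem 1.5.* If the dimension is finite, Claim B.1 and Lemma 3.1 give items 1–3 and the upper bound on the exponent.

Suppose the dimension is at least $d$. Apply Claim B.2 and Theorem 1.2 with $\varepsilon=1/H$ and $N=H^{O(1)}$, where the exponent is absolute. Sketches and policies then need $(\Omega(\alpha d)-O(1))\log N$ bits. An algorithm with running time $O(N^e)$ would give circuits of size $H^{O(e+1)}$. Under non-uniform ETH this forces $e\ge\Omega(\alpha d)-O(1)$.

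If the dimension is infinite, these bounds hold for every $d$, so items 1–3 all fail. Only the failure of item 1 uses the hypothesis. ∎

Finally, we compare planning and sketching at all growth rates. Let $\mathrm{Space}(N)$ be the maximum of $\mathrm{sk}_{1/N,0}(f)$ over $H\le N$ and $|R|\le N$. Let $\mathrm{Time}(N)$ be the maximum, over the same $H$ and $R$, of the least size of a circuit that approximates the optimal value within $1/N$ on MDPs of description length at most $N$.

**Theorem B.3.** *Assume non-uniform ETH. There is an absolute constant $c>0$ such that for every Hölder statistic, some constant $C$ and all large $N$,*
$$\mathrm{Time}(N)\le N^C\,2^{\mathrm{Space}(2N)}\qquad\text{and}\qquad 2^{c\cdot\mathrm{Space}(N)}\le N^C\,\mathrm{Time}(N^C).$$

*Proof.* For the first inequality, build the best sketch into the circuit and apply Lemma 3.1 with $O(\log N)$ bits of precision.

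For the second, fix $H$ and $R$ attaining $\mathrm{Space}(N)$. Put $n_0=\lceil((C_\Phi+1)N)^{1/\alpha}\rceil$, $H'=Hn_0^{40}$ and $n=\lfloor H'^{1/40}\rfloor$, so that $n\ge n_0\ge N$. A $(1/n,1/n)$-sketch at horizon $H'$ errs by at most $1/n+C_\Phi n^{-\alpha}\le1/N$. Feeding it each reward $H'/H$ times gives a $(1/N,0)$-sketch at horizon $H$. It therefore has at least $\mathrm{Space}(N)$ bits. Since $H'$ is polynomial in $N$, Theorem 1.2 at horizon $H'$ completes the proof. ∎
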